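\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\te}{\tilde e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ddt}{\tfrac{d}{dt}}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1}.}

\title{Neural Collapse under Gradient Flow on Deep ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
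\maketitle

\begin{abstract}
Trained deep classifiers tend to map each class to a single direction in feature space, a phenomenon known as Neural Collapse (NC). The implicit bias of gradient flow is known to produce NC in ReLU networks with one hidden layer. In deeper networks, low-rank solutions can have a far larger margin, and it has been unclear whether training still selects NC. We prove that unregularized gradient flow from random initialization converges to exact NC in ReLU networks of every depth, in three settings. The first is residual networks with small Gaussian weights and a class-balanced loss, on any orthogonally separable data with any number of classes. The second is residual networks on XOR-like classes, which two-layer max-margin networks do not collapse. The third is plain networks with standard He initialization on two sufficiently concentrated classes at an obtuse angle. If that angle is acute, we show instead that the classes are separated progressively, at a geometric rate across layers.
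\end{abstract}

\section{Introduction}
Classifiers trained well past zero error develop a rigid geometry called \emph{Neural Collapse} (NC)~\cite{papyan}. It has three parts:
\begin{enumerate}
\item \emph{Intra-class collapse}: the features of one class lose their variability;
\item \emph{Separation of the class means}: different classes move as far apart as the architecture allows;
\item \emph{Self-duality}: the classifier is determined by the class means.
\end{enumerate}
Most theory treats the features as free variables and studies the resulting landscape~\cite{mixon,zhu,suk23}. Min, Zhu and Vidal~\cite{mzv} derived NC from the training dynamics of an actual network, by analyzing gradient flow (GF) on two-layer ReLU networks with orthogonally separable data. For more than two classes, they need a stronger separability condition and an initialization that is already aligned with the data. They ask whether the analysis extends to deeper networks and to weaker assumptions.

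Depth changes the problem. The general theory of implicit bias says only that GF approaches KKT points of a max-margin problem~\cite{lyuli}, and such points need not be locally optimal~\cite{vardi}. Global optimality would not help either: in deep models with several classes, low-rank solutions outperform NC~\cite{suk24,garrod}. A proof of NC in deep networks must therefore explain how GF selects among competing solutions.

\myparagraph{Paper contributions} We determine the limit of GF for ReLU networks of any depth. All layers are trained on the cross-entropy loss, and there is no weight decay or normalization.
\begin{enumerate}
\item In Section~\ref{sec:main}, Theorem~\ref{thm:main} shows convergence to exact NC from random, data-independent initializations, for residual and for plain networks. It includes data on which the collapse is created by depth. Theorem~\ref{thm:law} treats two positively correlated classes and gives the angle between them at every layer.
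\item In Section~\ref{sec:attract}, we show that the collapsed networks attract GF at every depth, even where their margin is exponentially suboptimal. In Section~\ref{sec:res}, we explain why residual networks enter this basin.
\item In Section~\ref{sec:plain}, we classify all KKT points of bounded norm for two concentrated classes, uniformly in the width. This identifies the limit from He initialization without following the trajectory.
\end{enumerate}

\myparagraph{Notations} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the operator and nuclear norms, and $\sigma$ for the ReLU. Inequalities between vectors are entrywise. A \emph{frame} is a family of nonnegative orthonormal vectors; its members have disjoint supports. For $K$ classes, let $\kappa=\sqrt{K/(K-1)}$ and $\te_k=\kappa(e_k-\frac1K\mathbf 1)$. These are unit vectors with sum zero, and $\ip{\te_k}{\te_m}=-\frac1{K-1}$ for $k\ne m$. The constant $C$ may change from line to line.

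\section{Preliminaries}
\myparagraph{Data} The samples are $x_1,\dots,x_n\in\R^D$, with labels $k(i)\in[K]$ and nonempty classes $I_k=\{i:k(i)=k\}$, where $K\ge2$.
\begin{assumption}[Separated clusters]\label{as:data}
The samples are partitioned into clusters $J_c$, each contained in a class $I_{k(c)}$. The cosine between two samples is positive if they lie in the same cluster, negative if they lie in different classes, and less than $-\frac12$ if they lie in different clusters of the same class.
\end{assumption}
If each class is one cluster, this is \emph{orthogonal separability}~\cite{phuong,mzv}. In general a class has one or two clusters. An XOR-like example has classes $\{(\pm1,0,\frac12)\}$ and $\{(0,\pm1,-\frac12)\}$.

\myparagraph{Deep ReLU network} A network of depth $L\ge3$ and width $h$ has weights $\theta=(W_1,\dots,W_L)$ and computes
\[
\phi_0(x)=x,\qquad \phi_l(x)=\sigma(W_l\phi_{l-1}(x))\in\R^h\quad(1\le l<L),\qquad f(x)=W_L\phi_{L-1}(x)\in\R^K .
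\]
A \emph{residual network} has $\phi_l=\sigma(\phi_{l-1}+V_l\phi_{l-1})$ for $1<l<L$. This is the same model with $W_l=I+V_l$, and training $V_l$ is the same as training $W_l$. The \emph{margin} is $q(\theta)=\min_{i,\,m\neq k(i)}\ip{e_{k(i)}-e_m}{f(x_i)}$. It is positively homogeneous of degree $L$.

\myparagraph{Gradient flow} Given class weights $\omega_k>0$, we study absolutely continuous solutions of
\begin{equation}\label{eq:gf}
\dot\theta\in-\partial\cL(\theta),\qquad \cL(\theta)=-\sum_i\omega_{k(i)}\log\,[\operatorname{softmax}f(x_i)]_{k(i)},
\end{equation}
where $\partial$ is the Clarke subdifferential. Solutions need not be unique, and our results hold for all of them. When $q(\theta)>0$ we write $\hat\theta=\theta/q(\theta)^{1/L}$ for the rescaling of $\theta$ to margin one.

\myparagraph{Collapsed networks} Let $\gamma_c=\max_{\|u\|=1}\min_{i\in J_c}\ip u{x_i}$, with maximizer $u_c$, and put
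\[
\Gamma_k=\Big(\sum_{c:\,k(c)=k}\gamma_c^{-1}\Big)^{-1},\qquad s_k=(\kappa\Gamma_k)^{-1/L},\qquad t_c=s_{k(c)}\sqrt{\Gamma_{k(c)}/\gamma_c}.
\]
Let $\cM$ be the set of networks of the form
\begin{equation}\label{eq:M}
\begin{aligned}
W_1&=\sum_ct_c\,g_{1,c}u_c^\top,& W_2&=\sum_ct_c\,g_{2,k(c)}g_{1,c}^\top,\\
W_l&=\sum_ks_k\,g_{l,k}g_{l-1,k}^\top\quad(2<l<L),\qquad& W_L&=\sum_ks_k\,\te_kg_{L-1,k}^\top,
\end{aligned}
\end{equation}
where $(g_{1,c})_c$ and each $(g_{l,k})_k$ are frames. The set $\cM$ is compact. Its elements have margin $1$ and norm $R=(L\sum_ks_k^2)^{1/2}$.

\section{Main result: Neural Collapse under GF on Deep ReLU Networks}\label{sec:main}
We consider three cases. All random entries or columns below are independent.
\begin{itemize}
\item \textbf{Case one: Residual networks with small Gaussian weights.} The data are orthogonally separable and $K$ is arbitrary. The loss is class-balanced, meaning that $\omega_k\|\sum_{i\in I_k}x_i\|$ does not depend on $k$. Initially $W_1=\epsilon A_1$, $V_l=\epsilon A_l$ and $W_L=\epsilon A_L$, with $N(0,1/D)$ entries in $A_1$ and $N(0,1)$ entries elsewhere.
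\item \textbf{Case two: Residual networks with bimodal or imbalanced classes.} The data satisfy Assumption~\ref{as:data}, and $K$ and the class weights are arbitrary. Initially $W_1=\epsilon A_1$ as above, $V_l=\epsilon A_l$ with the entries of $A_l$ uniform on $(0,1)$, and the columns of $W_L$ are uniform on $\{e_1,\dots,e_K\}$.
\item \textbf{Case three: Plain networks with He initialization.} Here $K=2$ and the class weights are arbitrary. There are unit vectors $x^1,x^2$ at an angle $\varphi\in(\frac\pi2,\pi]$ with $\|x_i-x^{k(i)}\|\le\varrho$ for all $i$. The radius $\varrho>0$ is a small constant depending only on $L$ and $\varphi$. Initially every weight is $N(0,2/\text{fan-in})$~\cite{he}.
\end{itemize}

\begin{theorem}[NC of GF on deep ReLU networks]\label{thm:main}
Let $L\ge3$. In each of the three cases, the following holds with probability tending to one as $h\to\infty$; in cases one and two, it holds for all $\epsilon$ below a threshold that depends on the data, the loss and the draw. Every solution of \eqref{eq:gf} satisfies
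\begin{equation}\label{eq:conv}
\cL(\theta(t))\to0\qquad\text{and}\qquad\dist(\hat\theta(t),\cM)\to0 .
\end{equation}
In particular, every limit point of $\hat\theta(t)$ has the following properties, for all $2\le l<L$.
\begin{enumerate}
\item (\textbf{Intra-class directional collapse}) If $i\in J_c\subseteq I_k$, then $\phi_l(x_i)=s_k^l\,\Gamma_k\,\gamma_c^{-1}\ip{u_c}{x_i}\,g_{l,k}$.
\item (\textbf{Orthogonal class means}) The vectors $g_{l,1},\dots,g_{l,K}$ are nonnegative and orthonormal.
\item (\textbf{Projected self-duality}) $W_L=\kappa(I-\frac1K\mathbf 1\mathbf 1^\top)[s_1g_{L-1,1},\dots,s_Kg_{L-1,K}]^\top$.
\end{enumerate}
In case one the failure probability is at most $K(1-p_K)^h$, where $p_K>0$ depends only on $K$.
\end{theorem}

\myparagraph{NC in deep ReLU networks} These are the three properties that~\cite{mzv} established for one hidden layer. Three further points are specific to depth.
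\begin{itemize}
\item (\textbf{\emph{Depth creates collapse}}) If a class has two clusters, every two-layer max-margin network maps them to orthogonal features (Remark~\ref{rem:shallow}). The deep network merges them at its second layer. All support vectors of the class are sent to the same point.
\item (\textbf{\emph{NC is selected by the dynamics}}) For $K\ge3$, the normalized margin $q(\theta)/\|\theta\|^L$ on $\cM$ is at most $C(2/K)^{L/2}$ times the optimum (Remark~\ref{rem:subopt}). GF converges to $\cM$ nevertheless.
\item (\textbf{\emph{Standard initialization}}) In case three the initial weights are not small and there are no skip connections. The radius $\varrho$ does not depend on $n$, $D$ or $h$. Every hidden weight matrix still converges in direction to rank two.
\end{itemize}

When the two classes are positively correlated, the layers share the work of separating them. Let $\varphi_l$ denote the angle between $\phi_l(x^1)$ and $\phi_l(x^2)$.

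\begin{theorem}[Progressive separation]\label{thm:law}
Let $L\ge3$, $\varphi\in(0,\frac\pi2)$ and $\eta>0$. There is $\varrho=\varrho(L,\varphi,\eta)>0$ such that the following holds in the setting of case three, with this angle and radius. With probability tending to one as $h\to\infty$, every solution of \eqref{eq:gf} has $\cL\to0$, and every limit point of $\hat\theta(t)$ satisfies
\begin{equation}\label{eq:law}
\Big|\tan\frac{\varphi_l}2-\Big(\tan\frac\varphi2\Big)^{1-\frac l{L-1}}\Big|\le\eta,\qquad 1\le l<L .
\end{equation}
\end{theorem}
Up to the error $\eta$, each layer multiplies $\tan(\varphi_l/2)$ by the same factor, and the classes become orthogonal at the last hidden layer. This is an angular counterpart of the empirical law of equi-separation~\cite{hesu}, which has been analyzed for deep linear networks~\cite{yaras}.

\myparagraph{Prior work on NC in deep networks} S\'uken\'ik et al.\ show that NC is globally optimal in the binary deep unconstrained features model~\cite{suk23}, and that global optima of regularized ResNets with LayerNorm are approximately collapsed~\cite{suk25}. Neither result concerns training. Jacot et al.~\cite{jacot} obtain approximate NC from gradient descent on general data, using the squared loss, weight decay and a head of linear layers. Wu and Mondelli~\cite{wu} treat variability collapse in certain three-layer mean-field networks. Closest to us, Garrod et al.~\cite{garrod} study unregularized cross-entropy for deep \emph{linear} networks with free features. They show that NC is a local but in general not a global optimum, and they analyze the dynamics from a spectral initialization. We are not aware of an earlier proof that unregularized GF from random initialization reaches NC with several ReLU layers.

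\section{Detailed Discussions: How the Implicit Bias of GF Selects Neural Collapse}
Once the loss is small, a smoothed normalized margin increases along GF, and every limit point of $\hat\theta(t)$ is a KKT point of
\begin{equation}\label{eq:mm}
\min\|\theta\|^2\quad\text{subject to}\quad q(\theta)\ge1 .
\end{equation}
This is due to Lyu and Li~\cite{lyuli}; the version we use is Lemma~\ref{lem:margin}. Our task is to decide which KKT points are reached.

\subsection{Neural Collapse Attracts GF at Every Depth}\label{sec:attract}
\begin{proposition}[Local optimality]\label{prop:local}
Under Assumption~\ref{as:data}, $\cM$ has a neighborhood in which $q(\theta)\ge1$ and $\|\theta\|\le R$ imply $\theta\in\cM$.
\end{proposition}
A second-order test is not available, because at a point of $\cM$ the neurons of one class sit at their ReLU kinks on the other classes in all layers after the first. We instead choose one sample from each class and follow the Gram--Schmidt heights of their features through the network. Overlap between classes costs norm at second order. Because the features are nonnegative, the ReLU can recover only a fourth-order amount.

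\begin{proposition}[Attraction]\label{prop:basin}
Under Assumption~\ref{as:data} there is $\eta>0$ such that \eqref{eq:conv} holds for every solution that enters the open set
$\cB=\{\theta:\|\theta\|>1/\eta,\ \dist(R\theta/\|\theta\|,\cM)<\eta\}$.
\end{proposition}
Both propositions are proved in Appendix~\ref{app:attract}.

\subsection{Proof Sketch for Residual Networks}\label{sec:res}
\begin{proposition}[Entering the basin]\label{prop:enter}
In cases one and two, with the probabilities stated in Theorem~\ref{thm:main}, every solution enters $\cB$ if $\epsilon$ is small enough.
\end{proposition}
Together with Proposition~\ref{prop:basin}, this proves Theorem~\ref{thm:main} in these two cases. The proof is in Appendix~\ref{app:res}.

\myparagraph{Transient analysis: inter-class separation} In case one, the skip connections initially dominate and the outer layers follow two-layer alignment dynamics. Some neurons may fail to align with a class, but they grow more slowly than the aligned ones. When the residual branches begin to grow, samples can leak into the neurons of other classes. Such leakage is nonnegative and raises a wrong logit, so the dynamics oppose it to first order. This gives a one-sided Lipschitz estimate for the discontinuous vector field. The same mechanism separates the classes in case two.

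\myparagraph{Asymptotic analysis: intra-class collapse} In the limit $\epsilon\to0$, each class trains its own subnetwork, whose layers after the first are linear on that class. These layers become rank one, which merges the clusters. Finally, the first layer must be optimal, since otherwise a single neuron would outgrow the whole subnetwork.

\subsection{Proof Sketch for Plain Networks}\label{sec:plain}
Case three of Theorem~\ref{thm:main} and Theorem~\ref{thm:law} follow at once from the next two statements, proved in Appendix~\ref{app:plain}. Both concern two classes within distance $\varrho$ of unit vectors at an angle $\varphi$.

\begin{proposition}[Norm bound]\label{prop:bound}
Given $L$ and $\varphi\in(0,\pi]$, there is $R_0$ such that the following holds for $\varrho\le\varrho_0(L,\varphi)$. Under He initialization, with probability tending to one as $h\to\infty$, every solution has $\cL\to0$ and $\limsup_t\|\hat\theta(t)\|\le R_0$.
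\end{proposition}

\begin{proposition}[Classification of KKT points]\label{prop:rigid}
Fix $L$, $R_0$, $\varphi$ and $\eta$. If $\varrho$ is small enough, then for all $n,D,h$, every KKT point of norm at most $R_0$ lies in $\cM$ if $\varphi>\frac\pi2$, and satisfies \eqref{eq:law} if $0<\varphi<\frac\pi2$.
\end{proposition}

The idea is to follow the $2\times2$ Gram matrix $G_l$ of the two class centers. While their features overlap, the KKT equations force $G_{l+1}=G_lG_{l-1}^{-1}G_l$. At the last hidden layer the overlap must vanish. But along this recurrence, an overlap that has become positive cannot return to zero.

\myparagraph{Limitations of current analysis} The data must be structured. For plain networks we treat only two concentrated classes, and our radius $\varrho$ comes from a compactness argument and depends on the depth. For residual networks, the fully Gaussian initialization requires a class-balanced loss; suitable weights exist for every dataset. Case two removes this requirement but starts from a one-hot classifier and nonnegative branches. We prove convergence to the set $\cM$, which fixes all limiting feature Gram matrices, and we give no rate.

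\section{Conclusion}
The implicit bias of GF suffices to produce exact NC in ReLU networks of any depth. The collapsed networks form an attractor even when their margin is far from optimal, and random initializations reach it in the settings above. Depth can also merge the clusters of a class and separate correlated classes. The main open question is whether plain networks with standard initialization reach NC or a low-rank competitor when $K\ge3$.

\appendix
\section{Additional Remarks and Related Works}
\begin{remark}[Two layers do not merge clusters]\label{rem:shallow}
Let $L=2$, with neurons $(w_j,v_j)$, and suppose $q\ge1$. With the multipliers \eqref{eq:svm}, inequality \eqref{eq:avg} and Lemma~\ref{lem:obtuse} below give
$\sum_i\mu_i/\kappa\le\sum_{j,k}\ip{\te_k}{v_j}\cA_k(w_j)\le\|\theta\|^2/2$.
One neuron $(\kappa\gamma_c)^{-1/2}(u_c,\te_{k(c)})$ per cluster attains equality. So at any optimum each $w_j$ is a nonnegative multiple of some $u_c$, and different clusters have orthogonal features.
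\end{remark}

\begin{remark}[NC is not globally optimal]\label{rem:subopt}
This adapts the low-rank constructions of~\cite{suk24,garrod}. Use two layers to map the classes to $K$ distinct rays in $\R^2_+$. Follow them by $L-3$ copies of the $2\times2$ identity and a classifier whose rows point along the rays. At margin one, $\prod_l\|W_l\|\le C2^{L/2}$ with $C$ independent of $L$. Equalizing the layer norms gives $\|\theta\|^L\le C(2L)^{L/2}$, whereas $R^L\ge(KL)^{L/2}/(\kappa\max_k\Gamma_k)$.
\end{remark}

\myparagraph{Additional related works} Early alignment in two-layer networks is studied in~\cite{maennel,phuong,mmv}, and the multi-class alignment equations \eqref{eq:align} appear in~\cite{mzv}. For deep networks, \cite{timor} bounds the stable rank of max-margin solutions, and \cite{kumar} describes the escape from the origin for smoother activations. We use several known ideas: conservation laws and the rank-one structure they imply~\cite{du,ji}, the growth of surviving neurons as a certificate of optimality~\cite{chizat}, Gram matrices as a measure of layer cost~\cite{jacot22}, and the finiteness of semialgebraic critical values~\cite{bolte}.

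\section{Basics on the Data and the Dynamics}
We write $w_j$ for the rows of $W_1$, $o_j$ for the columns of $W_2$, and $v_j$ for the columns of $W_L$. For $J\subseteq[n]$, $\cone(J)$ is the convex cone generated by the samples in $J$. After rescaling time, $\min_k\omega_k=1$.

\subsection{Geometry of the data}
Under Assumption~\ref{as:data}, a nonzero vector in $\cone(J_c)$ has positive inner product with the samples of $J_c$ and negative inner product with all others. By SVM duality there are $\mu_i\ge0$, supported on samples with $\ip{u_c}{x_i}=\gamma_c$, such that
\begin{equation}\label{eq:svm}
u_c=\sum_{i\in J_c}\mu_ix_i,\qquad\sum_{i\in J_c}\mu_i=\gamma_c^{-1},\qquad\sum_{i\in I_k}\mu_i=\Gamma_k^{-1}.
\end{equation}
Averaging the margin constraints over $m\ne k(i)$ shows that
\begin{equation}\label{eq:avg}
q(\theta)\ge1\quad\Longrightarrow\quad\ip{\te_{k(i)}}{f(x_i)}\ge1/\kappa .
\end{equation}

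\begin{lemma}\label{lem:obtuse}
Under Assumption~\ref{as:data}, let $\mu_i\ge0$ be any weights for which each $d_c=\sum_{i\in J_c}\mu_ix_i$ is a unit vector. Put $\cA_k(w)=\sum_{i\in I_k}\mu_i\sigma(\ip w{x_i})$. Then $\sum_k\cA_k(w)^2\le\|w\|^2$, with equality only if $w\in\R_+d_c$ for some $c$. Likewise $\sum_k\sigma(\ip{\te_k}v)^2\le\|v\|^2$, with equality only if $v\in\R_+\te_k$ for some $k$.
\end{lemma}
\begin{proof}
Let $y_k$ be the sum of $\mu_ix_i$ over those $i\in I_k$ with $\ip w{x_i}>0$, so that $\cA_k=\ip w{y_k}$. The contribution of a cluster $c$ to $y_k$ has norm at most one, with equality only if it equals $d_c$. If two clusters contribute nonzero vectors of norms $a$ and $b$, then $\|y_k\|^2<a^2+b^2-ab\le1$. Nonzero vectors $y_k$ of different classes have negative inner products. Hence
\[
\textstyle\sum_k\cA_k^2=\ip w{\sum_k\cA_ky_k}\le\|w\|\,(\sum_k\cA_k^2)^{1/2}.
\]
If $\sum_k\cA_k^2=\|w\|^2>0$, then exactly one $\cA_k$ is nonzero, $y_k$ is some $d_c$, and $w\in\R_+y_k$. The last claim is the first one for the dataset $\{\te_k\}$.
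\end{proof}

\subsection{Masks, KKT points and margin growth}
A \emph{mask} for $x$ at $\theta$ is a tuple $\Xi=(\Xi_1,\dots,\Xi_{L-1})$ of diagonal $0/1$ matrices, with entry $1$ where the preactivation is positive and $0$ where it is negative. The \emph{masked network} $f_\Xi(x)=W_L\Xi_{L-1}\cdots\Xi_1W_1x$ is a polynomial in the weights and agrees with $f(x)$ at $\theta$. Let $p_i=\operatorname{softmax}f(x_i)$, and define the \emph{residual} $r_i=\omega_{k(i)}(e_{k(i)}-p_i)$. At $f=0$ it equals $r_i^0=(\omega_{k(i)}/\kappa)\te_{k(i)}$. More generally,
\begin{equation}\label{eq:res}
f(x_i)=F\te_{k(i)},\ F\ge0\quad\Longrightarrow\quad r_i=\rho_i\te_{k(i)},\quad C^{-1}e^{-\kappa F}\le\rho_i\le Ce^{-\kappa F}.
\end{equation}

Let $\cF(\theta)$ be the convex hull of the vectors $\sum_i(D_\theta f_{\Xi^i}(x_i))^\top r_i$ over all choices of masks. It contains $-\partial\cL(\theta)$, because $\cL$ is a continuous selection of the masked losses~\cite{scholtes}. \emph{From now on, a solution means a solution of $\dot\theta\in\cF(\theta)$.} Inequalities that are linear in $\dot\theta$ can be checked for one choice of masks at a time.

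An absolutely continuous function has zero derivative almost everywhere on its zero set. So along any absolutely continuous curve, for almost every $t$, all masks give the true derivative of $f(x_i)$. In particular $\dot\cL=-\|\dot\theta\|^2$, and solutions stay bounded on bounded time intervals. The map $\cF$ is upper semicontinuous with compact convex values, so locally uniform limits of solutions are solutions~\cite{aubin}.

For $\alpha=(i,m,\Xi)$ with $m\ne k(i)$, write $x_\alpha=x_i$ and $q_\alpha=\ip{e_{k(i)}-e_m}{f_\Xi(x_i)}$. Given $\lambda_\alpha\ge0$, the $W_l$ component of $\sum_\alpha\lambda_\alpha\nabla q_\alpha$ is
\begin{equation}\label{eq:back}
\sum_\alpha\delta_{l,\alpha}\phi_{l-1}(x_\alpha)^\top,\qquad\delta_{L,\alpha}=\lambda_\alpha(e_{k(i)}-e_m),\qquad\delta_{l,\alpha}=\Xi_lW_{l+1}^\top\delta_{l+1,\alpha}.
\end{equation}
Here only masks at $\theta$ are used. Every velocity has this form, with $\sum_\Xi\lambda_{(i,m,\Xi)}=\omega_{k(i)}[p_i]_m$. We put $\Lambda=\sum_\alpha\lambda_\alpha$.

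A \emph{KKT point} satisfies $q(\theta)=1$ and $\theta=\sum_\alpha\lambda_\alpha\nabla q_\alpha$, with $\lambda_\alpha>0$ only if $q_\alpha=1$. Pairing \eqref{eq:back} with $W_l$ shows that $\Lambda=\|W_l\|^2$ at a KKT point. Pairing it with single rows and columns shows that each neuron is \emph{balanced}: its incoming and outgoing weights have equal norms.

Define the smoothed margin $Q=-\log(e^{\cL}-1)$. Then $Q\le q$, and $q-Q$ is bounded on $\{Q>0\}$. Concavity of $1-e^{-s}$ gives $\Lambda\ge1-e^{-\cL}$. Hence every solution satisfies
\begin{equation}\label{eq:Q}
\dot Q=\frac{\|\dot\theta\|^2}{1-e^{-\cL}}\ge\frac{\|\dot\theta\|^2}\Lambda,\qquad\ip{W_l}{\dot W_l}=\sum_\alpha\lambda_\alpha q_\alpha\ge\Lambda Q\quad(1\le l\le L).
\end{equation}

\begin{lemma}[after \cite{lyuli}]\label{lem:margin}
On any dataset, suppose that $Q>0$ at some time. From then on $Q/\|\theta\|^L$ is nondecreasing, $\|\theta\|\to\infty$ and $\cL\to0$. Every limit point of $\hat\theta$ is a KKT point.
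\end{lemma}
\begin{proof}
By \eqref{eq:Q}, $\|\theta\|$ increases. If it were bounded, $\Lambda Q$ would be bounded below, which contradicts \eqref{eq:Q}. Use $s=\log\|\theta\|$ as time, and let $\psi$ be the angle between $\theta$ and $\dot\theta$. Then \eqref{eq:Q} gives
\[
\tfrac d{ds}\log(Q/\|\theta\|^L)\ge L\tan^2\psi .
\]
Thus $Q\to\infty$ and $\int\tan^2\psi\,ds<\infty$. The direction $\theta/\|\theta\|$ moves at speed $\tan\psi$, so its displacement over $[s,s+1]$ tends to zero. Each limit direction is therefore attained along times at which $\psi\to0$.

At these times, pass to the limit in $\dot\theta/(\Lambda\|\theta\|^{L-1})=\sum_\alpha(\lambda_\alpha/\Lambda)\nabla q_\alpha(\theta/\|\theta\|)$. The radial component is at least $LQ/\|\theta\|^L$, so the limit is a positive multiple of the limit direction. Masks remain masks in the limit. Finally $\lambda_\alpha/\Lambda\le Ce^{q-q_\alpha}$, so only terms of minimal margin survive.
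\end{proof}

\section{Local Optimality and Attraction}\label{app:attract}
\subsection{Proof of Proposition~\ref{prop:local}}
Consider a sequence $\theta\to\theta^*\in\cM$ with $q(\theta)\ge1$ and $\|\theta\|\le R$. By compactness it suffices to show that eventually $\theta\in\cM$. All claims below hold far enough along the sequence. We use the multipliers \eqref{eq:svm}.

\myparagraph{Step 1: the first two layers} Let $a_i=\phi_2(x_i)/\|\phi_2(x_i)\|$ and $\Psi(w)=\sum_i\mu_i\sigma(\ip w{x_i})a_i$. We claim that $\|\Psi(w)\|\le1$ for unit $w$, with equality only if $w$ is some $u_c$. In a fixed neighborhood of $u_c$ only $J_c$ is active, so $\|\Psi(w)\|\le\ip{u_c}w$. Outside these neighborhoods we use that $a_i$ tends to the frame vector $g_{2,k(i)}$ of $\theta^*$. Thus $\|\Psi(w)\|^2\to\sum_k\cA_k(w)^2$ uniformly, and this limit stays away from one by Lemma~\ref{lem:obtuse}.

Since $\|\phi_2(x_i)\|=\ip{a_i}{W_2\phi_1(x_i)}$, the claim gives
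\begin{equation}\label{eq:two}
2\sum_i\mu_i\|\phi_2(x_i)\|=2\sum_j\ip{o_j}{\Psi(w_j)}\le\|W_1\|^2+\|W_2\|^2 .
\end{equation}

\myparagraph{Step 2: the remaining layers} Choose one sample $x^k$ from each class. We show that
\begin{equation}\label{eq:Phi}
\Phi:=2\sum_k\|\phi_2(x^k)\|/\Gamma_k+\sum_{l\ge3}\|W_l\|^2\ \ge\ R^2 .
\end{equation}
For $2\le l<L$ let $H_l=[\phi_l(x^1),\dots,\phi_l(x^K)]$, with column norms $n_{l,k}$ and Gram matrix $G_l$. Write its Cholesky factorization as $G_l=T_l^\top T_l$ with $T_l=\operatorname{diag}(d_l)(I+E_l)$, where $E_l$ is strictly upper triangular. The $d_{l,k}$ have positive limits and $E_l\to0$. The off-diagonal part of $G_l$ is nonnegative and has norm comparable to $\|E_l\|$. Moreover $n_{l,k}\ge d_{l,k}$, and $\sum_k(n_{l,k}-d_{l,k})$ is comparable to $\|E_l\|^2$.

Let $2<l<L$, $Z=W_lH_{l-1}$ and $P=G_{l-1}^{-1}$. Then $\|W_l\|^2\ge\tr(ZPZ^\top)$. Since $G_{l-1}$ is entrywise nonnegative, the Neumann series shows that the off-diagonal entries of $P$ are at most $C\|E_{l-1}\|^2$. Write a row of $Z$ as $z=a-b$ with $a=\sigma(z)$ and $b=\sigma(-z)$. These vectors have disjoint supports, so
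\[
z^\top Pz-a^\top Pa\ge C^{-1}\|b\|^2-C\|E_{l-1}\|^2\|a\|\|b\|\ge-C\|E_{l-1}\|^4\|a\|^2 .
\]
Summing over rows gives $\|W_l\|^2\ge\|T_lT_{l-1}^{-1}\|^2-C\|E_{l-1}\|^4$. The strictly upper triangular part of $T_lT_{l-1}^{-1}$ is $\operatorname{diag}(d_l)(E_l-E_{l-1})T_{l-1}^{-1}$. Therefore
\begin{equation}\label{eq:mid}
\|W_l\|^2\ge\sum_k(d_{l,k}/d_{l-1,k})^2+C^{-1}\|E_l-E_{l-1}\|^2-C\|E_{l-1}\|^4 .
\end{equation}

For the last layer we drop the index $L-1$ and set $Y=\sum_k\te_k\phi(x^k)^\top/(\kappa n_k^2)$. By \eqref{eq:avg}, $\ip{W_L}Y\ge\sum_k(\kappa n_k)^{-2}$. The $\te_k$ have negative inner products and $G$ is entrywise nonnegative, so $\|Y\|^2\le\sum_k(\kappa n_k)^{-2}-C^{-1}\|E\|$. This gain absorbs the $O(\|E\|^2)$ difference between $n_k$ and $d_k$:
\begin{equation}\label{eq:last}
\|W_L\|^2=2\ip{W_L}Y-\|Y\|^2+\|W_L-Y\|^2\ge\sum_k(\kappa d_k)^{-2}+\|W_L-Y\|^2 .
\end{equation}

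Now add these bounds. The first term of $\Phi$ supplies $C^{-1}\|E_2\|^2$. Together with the differences in \eqref{eq:mid}, it controls $\sum_l\|E_l\|^2$ and absorbs the quartic terms. Hence
\[
\Phi\ge\sum_k\Big[2\frac{d_{2,k}}{\Gamma_k}+\sum_{2<l<L}\frac{d_{l,k}^2}{d_{l-1,k}^2}+\frac1{\kappa^2d_{L-1,k}^2}\Big]+C^{-1}\sum_l\|E_l\|^2+\|W_L-Y\|^2 .
\]
Each bracket is a sum of $L$ terms with product $(\kappa\Gamma_k)^{-2}$, so it is at least $Ls_k^2$. This proves \eqref{eq:Phi}.

Equality forces $E_l=0$, $d_{l,k}=s_k^l\Gamma_k$ and $W_L=Y$. Then $\phi_l(x^k)=s_k^l\Gamma_kg'_{l,k}$ for frames $g'_l$. Equality in \eqref{eq:mid}, with $P$ now diagonal, forces $W_l=H_lPH_{l-1}^\top$. So $W_3,\dots,W_L$ have the form \eqref{eq:M} with the frames $g'_l$.

\myparagraph{Step 3: averaging} Choose the $x^k$ independently, taking $x_i$ with probability $\Gamma_k\mu_i$. By \eqref{eq:two} and \eqref{eq:Phi}, $R^2\ge\|\theta\|^2\ge\mathbb E\Phi\ge R^2$. Equality therefore holds in \eqref{eq:two}, and in \eqref{eq:Phi} for each choice of positive probability. The frame $g'_2$ can be read from the columns of $W_L\cdots W_3$, so it does not depend on the choice. Thus $\phi_2(x_i)=s_k^2\Gamma_kg'_{2,k}$ whenever $i\in I_k$ and $\mu_i>0$.

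Equality in \eqref{eq:two} now gives $(w_j,o_j)=\|w_j\|(u_c,g'_{2,k(c)})$ for some $c=c(j)$. Evaluating $\phi_2$ on a support vector of $J_c$ yields $\sum_{c(j)=c}\|w_j\|^2=s_{k(c)}^2\Gamma_{k(c)}/\gamma_c=t_c^2$. Hence $\theta\in\cM$.\qed

\subsection{Proof of Proposition~\ref{prop:basin}}
We first show that KKT points have finitely many norms. They form a semialgebraic set. It has finitely many components, and two points of a component are joined by a semialgebraic, hence absolutely continuous, path. Along such a path, $\ip\theta{\theta'}=\sum_\alpha\lambda_\alpha\ip{\nabla q_\alpha}{\theta'}$. Almost everywhere, each inner product with $\lambda_\alpha>0$ is the derivative of a pairwise margin at its minimum value $1$, so it vanishes. The norm is therefore constant on components.

Work on the sphere of radius $R$. By Proposition~\ref{prop:local}, on a small closed neighborhood $U$ of $\cM$ we have $q\le1$, with equality only on $\cM$. Choose $\beta\in(0,1)$ such that $q<\beta$ on the boundary of $U$, and such that no KKT point $\theta$ has $(R/\|\theta\|)^L\in[\beta,1)$. Since $q-Q$ is bounded for large $q$, we have $R^LQ/\|\theta\|^L>\beta$ on $\cB$ when $\eta$ is small.

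By Lemma~\ref{lem:margin} this quantity is nondecreasing. As $Q\le q$, the point $R\theta/\|\theta\|$ never leaves $U$. Its limit points are rescaled KKT points with $\beta<q\le1$. They therefore have $q=1$ and lie in $\cM$.\qed

\section{Convergence Analysis for Residual Networks}\label{app:res}
\subsection{Dynamics upon inter-class separation}
Fix a partition $N_1,\dots,N_K$ of $[h]$. Let $\cC$ be the closed convex cone of networks such that $W_2,\dots,W_{L-1}$ are nonnegative and block diagonal for this partition, and $w_j\in\cone(I_k)$ and $v_j\in\R_+\te_k$ for $j\in N_k$. In $\cC$, the features of class $k$ are supported on $N_k$, and \eqref{eq:res} applies.

\begin{lemma}\label{lem:cone}
On bounded sets, every solution satisfies $\ddt\dist(\theta,\cC)^2\le C\dist(\theta,\cC)^2$.
\end{lemma}
\begin{proof}
Let $\theta^*$ be the projection of $\theta$ on $\cC$, and let $\Delta=\theta-\theta^*$. We must bound $\ip\Delta{\dot\theta}$. By the projection property, the entries of $\Delta W_l$ inside the blocks are nonpositive. Also $\ip{\Delta w_j}{x_i}\le0$ and $\ip{\Delta v_j}{\te_k}\le0$ for $j\in N_k$ and $i\in I_k$.

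Fix $i\in I_k$ and a mask at $\theta$. Let $a_l(\tau)$ and $F(\tau)$ be the features and output of the masked network at $\theta^*+\tau\Delta$. The sample contributes $\ip{r_i}{F'(1)}$ to $\ip\Delta{\dot\theta}$. By \eqref{eq:res} at $\theta^*$, this equals $\rho_i\ip{\te_k}{F'(0)}+O(\|\Delta\|^2)$.

We have $a_l(1)\ge0$, so $a_l(0)\ge-C\|\Delta\|$. Outside $N_k$ we also have $a_l(0)\le0$, since different classes are negatively correlated. On $N_k$ we have $a_1'(0)\le0$, and induction in
\[
a_l'(0)=\Xi_l\big(\Delta W_l\,a_{l-1}(0)+W_l^*a_{l-1}'(0)\big)
\]
gives $a'_l(0)\le C\|\Delta\|^2$ there. Outside $N_k$ we have $a_l'(0)=a_l(1)-a_l(0)+O(\|\Delta\|^2)\ge-C\|\Delta\|^2$. Finally, $\ip{\te_k}{v_j^*}$ is nonnegative on $N_k$ and nonpositive elsewhere. Hence every term of
\[
\ip{\te_k}{F'(0)}=\sum_j\ip{\te_k}{\Delta v_j}[a_{L-1}(0)]_j+\sum_j\ip{\te_k}{v_j^*}[a'_{L-1}(0)]_j
\]
is at most $C\|\Delta\|^2$.
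\end{proof}

\begin{lemma}\label{lem:block}
Let a solution start in $\cC$ with all $v_j\ne0$ and with positive diagonals in $W_2,\dots,W_{L-1}$. Suppose each cluster $c$ has a neuron $j_c\in N_{k(c)}$ with $w_{j_c}\in\cone(J_c)\setminus\{0\}$ and $o_{j_c}>0$ on $N_{k(c)}$. Then \eqref{eq:conv} holds.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cone} the solution stays in $\cC$. There, the entries of the middle layers and the norms $\|v_j\|$ are nondecreasing, and $\dot w_{j_c}\in\cone(J_c)$. So the hypotheses persist, and in layers $l\ge2$ all neurons of $N_k$ are active on all of $I_k$. Other classes can act on block $k$ only through rows $w_j=0$, whose velocity is almost everywhere zero. Thus each block is itself a solution for the data $I_k$.

Fix $k$. Let $U_1,\dots,U_{L-1}$ be the weights of its block, and let $U_L$ be the row vector $(\|v_j\|)_{j\in N_k}$. Put $\beta=\|U_L\|$ and $p=(U_L\cdots U_3)^\top\ge0$. Then $f(x_i)=F_i\te_k$ with $F_i=\ip p{U_2\sigma(U_1x_i)}$. Let $F=\min_{I_k}F_i$ and $\Lambda_c=\sum_{J_c}\rho_i$. The quantity $y_c=\ip{u_c}{w_{j_c}}$ satisfies
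\begin{equation}\label{eq:seed}
\dot y_c\ge\gamma_c\ip p{o_{j_c}}\Lambda_c .
\end{equation}
Since $\ip p{o_{j_c}}$ is positive and nondecreasing, $\|\dot\theta\|\ge C^{-1}\Lambda\ge C^{-1}(1-e^{-\cL})$. Hence $\cL\to0$ and $\beta\to\infty$.

\emph{Each block attains the optimal margin.} The quantities $U_lU_l^\top-U_{l+1}^\top U_{l+1}$ for $2\le l<L$, and $\|o_j\|^2-\|w_j\|^2$, have zero derivative. So $\|U_l\|^2=\beta^2+O(1)$ for all $l$. Substituting the matrix identities repeatedly gives
\[
\|p\|^2=\beta^{2L-4}(1+O(\beta^{-2})),\qquad\|U_2^\top p\|^2=\beta^{2L-2}(1+O(\beta^{-2})).
\]
With $\bar p=p/\|p\|$, it follows that $\sum_j(\|o_j\|^2-\ip{\bar p}{o_j}^2)=O(1)$. Thus $\ip{\bar p}{o_{j_c}}^2\ge y_c^2-C$. Also $\ip{\bar p}{o_{j_c}}\ge C^{-1}$, because $o_{j_c}$ has positive nondecreasing entries. Divide \eqref{eq:seed} by $\ip{\bar p}{o_{j_c}}$ and integrate. Since $y_c\le\beta+O(1)$, we get
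\begin{equation}\label{eq:dual}
\int_0^t\|p\|\Lambda_c\le\gamma_c^{-1}\log\beta(t)+O(1).
\end{equation}
By \eqref{eq:res}, $\beta\dot\beta=\sum_{I_k}\rho_iF_i\le(F+O(1))\sum_{k(c)=k}\Lambda_c$. By Lemma~\ref{lem:margin} for the block, $F/\beta^L$ has a limit $\Gamma'$. Hence $\dot\beta/\beta\le(\Gamma'+o(1))\sum_{k(c)=k}\|p\|\Lambda_c$. Integrating and using \eqref{eq:dual} gives $\Gamma'\ge\Gamma_k$.

\emph{Limit points.} Now evaluate these quantities at a limit point of $\hat\theta$. It lies in $\cC$ and is a KKT point. The equation for the columns $v_j$, $j\in N_k$, shows that class $k$ has a sample of margin one. So $F=1/\kappa$, $\beta\le s_k$, and $\|U_l\|=\beta$ for all $l$. By \eqref{eq:svm} and Lemma~\ref{lem:obtuse},
\[
s_k^L=\frac1{\kappa\Gamma_k}\le\sum_{i\in I_k}\mu_iF_i=\sum_{j\in N_k}\ip p{o_j}\cA_k(w_j)\le\|p\|\|U_2\|\|U_1\|\le\beta^L\le s_k^L .
\]
Equality holds throughout. From $\|p\|=\prod_{l\ge3}\|U_l\|$, the matrices $U_l$, $l\ge3$, have rank one with matching nonnegative singular vectors. Each $(w_j,o_j)$ equals $\|w_j\|(u_c,\bar p)$ for some $c=c(j)$. Finally $F_i=1/\kappa$ when $\mu_i>0$, which gives $\sum_{c(j)=c}\|w_j\|^2=t_c^2$. This is \eqref{eq:M}.
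\end{proof}

\subsection{Proof of Proposition~\ref{prop:enter} in case two}
Let $N_k=\{j:v_j(0)=e_k\}$. Subtracting $\frac1K\mathbf 1$ from each $v_j$ changes neither the dynamics nor the limit directions, so take $v_j(0)=\te_k/\kappa$. With probability tending to one, each cluster $c$ has a neuron $j_c\in N_{k(c)}$ whose row of $A_1$ is positive on $J_c$ and negative on all other samples. Fix such a draw.

Let $t_0$ be small and $\epsilon\le t_0$. On $[0,t_0]$ we have $\|W_1\|\le C(\epsilon+t)$, while $W_l-I$, $W_L-W_L(0)$ and $r_i-r_i^0$ are $O(t_0)$. By Lemma~\ref{lem:cone}, $\dist(\theta,\cC)\le C\epsilon$.

Fix $c$, and write $j=j_c$ and $k=k(c)$. Suppose that $\ip{w_j}{x_i}\ge\eta(\epsilon+t)$ on $J_c$ and that $w_j$ is negative on the other samples. If $t_0$ is small compared with $\eta$, neuron $j$ then has activation at least $\eta(\epsilon+t)/2$ on $J_c$ in every layer. So $\dot w_j$ is a combination of the samples of $J_c$, with coefficients $\ip{r_i^0}{v_j(0)}+O(t_0)\ge C^{-1}$. For a small fixed $\eta$, the supposition therefore holds initially and persists on $[0,t_0]$.

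The middle-layer entries inside the blocks have derivative at least $-C\epsilon$. Indeed, the same expression is nonnegative when its weights, features and residuals are taken at the projection on $\cC$. For small $t_0$ these entries thus stay above $C^{-1}\epsilon$. The entries outside the blocks are $O(\epsilon)$, and so are the activations of class $k$ outside $N_k$. Hence, in each layer $l\ge2$, every neuron of $N_k$ has preactivation at least $C^{-1}\epsilon\eta t-C\epsilon^2$ on $J_c$. This is positive for $t\ge\sqrt\epsilon$ and small $\epsilon$. From then on, each entry of $o_j$ in $N_k$ grows at rate at least $C^{-1}\eta t$.

Any sequence of solutions with $\epsilon\to0$ has a subsequence converging locally uniformly to a solution. By the above, the limit satisfies the hypotheses of Lemma~\ref{lem:block} at time $t_0$. It therefore enters the open set $\cB$, and so do all late members of the subsequence.\qed

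\subsection{Proof of Proposition~\ref{prop:enter} in case one}
Let $X_k=\|\sum_{I_k}x_i\|$, $\bar x_k=\sum_{I_k}x_i/X_k$ and $\nu=\omega_kX_k/\kappa$. The rate $\nu$ does not depend on $k$. In this subsection $\cA_k$ is defined with the weights $\mu_i=1/X_{k(i)}$.

\myparagraph{Alignment phase} On any fixed time interval, Gr\"onwall's inequality gives $W_1,W_L=O(\epsilon)$ and $W_l=I+\epsilon A_l+O(\epsilon^2)$. Take any sequence of solutions with $\epsilon\to0$. Along a subsequence, each $(w_j,v_j)/\epsilon$ converges locally uniformly to a solution of
\begin{equation}\label{eq:align}
\dot w=\nu\sum_k\beta_k\tilde x_k,\qquad\dot v=\nu\sum_k\cA_k(w)\te_k,\qquad\beta_k=\ip{\te_k}v,\qquad\tilde x_k=\frac1{X_k}\sum_{i\in I_k}\xi_ix_i .
\end{equation}
Here $\xi_i(t)\in[0,1]$ is a weak limit of the product of the masks of neuron $j$ over the layers. It is $0$ when $\ip w{x_i}<0$. It is $1$ when $\ip w{x_i}>0$, since the preactivation in every layer is then $\epsilon\ip w{x_i}+o(\epsilon)$. In particular $\cA_k(w)=\ip w{\tilde x_k}$.

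Call a neuron a \emph{seed} for class $k$ if initially $\ip w{x_i}>0$ for some $i\in I_k$, and $\beta_m<-\|w\|$ for all $m\ne k$. For a Gaussian neuron, the events $\|w\|\le2$, $\ip w{x_i}>0$ and $\max_{m\ne k}\beta_m<-2$ are independent. Their probabilities are at least $\frac34$, $\frac12$ and a positive number depending only on $K$. So every class has a seed, except with probability $K(1-p_K)^h$. Fix such a draw.

\begin{lemma}\label{lem:align}
For every solution of \eqref{eq:align}, $e^{-\nu t}(w,v)\to a(\bar x_k,\te_k)$ for some $k$ and some $a\ge0$. For a seed of class $k$, this holds with that $k$ and with $a>0$.
\end{lemma}
\begin{proof}
Let $N^2=\|w\|^2+\|v\|^2$. By Lemma~\ref{lem:obtuse},
$\ddt N^2=4\nu\sum_k\cA_k\beta_k\le2\nu N^2$,
with equality only on the rays $\R_+(\bar x_k,\te_k)$. So $e^{-\nu t}N$ decreases to a limit. If the limit is positive, the direction of $(w,v)$ approaches one of these rays along a sequence of times. At some time, then, $w$ is positive on $I_k$ and negative on the other classes, and $\beta_k>0$. In this region $\dot w=\nu\beta_k\bar x_k$ and $\dot v=\nu\ip w{\bar x_k}\te_k$. The region is invariant, and this linear system has the stated limit.

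For a seed, let $P$ be the projection of $w$ on $\cone([n]\setminus I_k)$. Then $\ip P{\tilde x_k}\le0$, and $\ip P{\tilde x_m}\ge\cA_m\ge0$ for $m\ne k$. Also $\dot\beta_m\le\nu\cA_m$. While all $\beta_m$ with $m\ne k$ are negative, we have $\beta_k=-\sum_{m\ne k}\beta_m>0$ and, for each $m\neq k$,
\[
\tfrac12\ddt\|P\|^2=\ip P{\dot w}\le\nu\sum_{m'\ne k}\beta_{m'}\cA_{m'}\le\nu\beta_m\cA_m\le\tfrac12\ddt\beta_m^2 .
\]
So $\|P\|$ is nonincreasing, and $\beta_m^2-\|P\|^2$ is positive and nondecreasing. Hence each $\beta_m$ stays below a negative constant, and $\cA_m\le\|w(0)\|$.

Every term of $\dot w$ now has nonnegative inner product with the samples of class $k$. The initially active sample stays active, so all these preactivations grow at least linearly. Eventually $\tilde x_k=\bar x_k$, and $y=\ip w{\bar x_k}+\beta_k-\|w(0)\|$ is positive and satisfies $\dot y\ge\nu y$. The limit therefore has positive inner product with $(\bar x_k,\te_k)$, which proves the claim.
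\end{proof}

Applying the lemma to every neuron, we obtain a frame $(g_k)$ and numbers $m_k>0$ such that
\begin{equation}\label{eq:escape}
\lim_{t\to\infty}\lim_{\epsilon\to0}\frac{(W_1(t),W_L(t))}{S(t)}=\Big(\sum_km_kg_k\bar x_k^\top,\ \sum_km_k\te_kg_k^\top\Big),\qquad S(t)=\epsilon e^{\nu t}.
\end{equation}
Let $N_k$ be the support of $g_k$. Some neurons may lie in no $N_k$.

\myparagraph{A reference solution} Define $\theta^*_\epsilon(t)$ by
\[
W_1^*=\sum_kg_k\hat w_k^\top,\qquad W_l^*=I+\sum_k(\zeta_k-1)g_kg_k^\top,\qquad W_L^*=\sum_kb_k\te_kg_k^\top,
\]
where $(\hat w_k,\zeta_k,b_k)$ starts at $(\epsilon m_k\bar x_k,1,\epsilon m_k)$ and follows the smooth system
\[
\dot{\hat w}_k=b_k\zeta_k^{L-2}y_k,\qquad\dot\zeta_k=b_k\zeta_k^{L-3}\ip{\hat w_k}{y_k},\qquad\dot b_k=\zeta_k^{L-2}\ip{\hat w_k}{y_k},\qquad y_k=\sum_{i\in I_k}\rho_ix_i .
\]
This is a solution in which every mask for class $k$ is the indicator of $N_k$. It satisfies $\hat w_k\in\cone(I_k)$, $\|\hat w_k\|=b_k$ and $\zeta_k^2=1+b_k^2-b_k(0)^2$.

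For bounded $b_k$ we have $y_k=\nu\bar x_k+O(b_k^2)$. So the logarithmic derivative of $b_k$ is at most $\nu+Cb_k^2$, and that of $b_k+\ip{\hat w_k}{\bar x_k}$ is at least $\nu-Cb_k^2$. It follows that $m_kS/2\le b_k\le2m_kS$ until the time $t_\epsilon$ at which $S$ reaches a small constant $S_0$.

Along a further subsequence, $\theta^*_\epsilon(t_\epsilon)$ converges. Apply Lemma~\ref{lem:block}, with one neuron per class, to the smooth system started at the limit. The identity part of $W_l^*$ is negligible as $t\to\infty$, so this trajectory lies in $\cB$ after some time $T$. By continuous dependence, $\theta_\epsilon^*(t_\epsilon+T)$ converges to a point of $\cB$. On $[0,t_\epsilon+T]$, uniformly in $\epsilon$, $S$ is bounded and each $b_k$ is comparable to $S$.

\begin{lemma}\label{lem:stab}
Let $\Delta=\theta-\theta_\epsilon^*$. There are $C,\eta_0>0$, independent of $\epsilon$, such that on $[0,t_\epsilon+T]$
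\[
\|\Delta\|\le\eta_0S\quad\Longrightarrow\quad\ip\Delta{\dot\Delta}\le(\nu+CS)\|\Delta\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $i\in I_k$ and a mask at $\theta$. For small $\eta_0$, it equals $1$ on $N_k$ in every layer, and $0$ on $N_m$, $m\ne k$, in the first layer. Let $F_i(\tau)$ and $a_i(\tau)$ be the output and the last features of this masked network at $\theta^*+\tau\Delta$. Let $F_i^*(\tau)$ be the output under the reference mask. Then $F_i(1)$ and $F_i(0)$ are the true outputs at $\theta$ and $\theta^*$. With $r_i^*$ the reference residual,
\[
\ip\Delta{\dot\Delta}=\sum_i\ip{r_i-r_i^*}{F_i'(1)}+\sum_i\ip{r_i^*}{F_i'(0)-F_i^{*\prime}(0)}+\sum_i\ip{r_i^*}{F_i'(1)-F_i'(0)} .
\]
Both outer layers have size $O(S)$, so $F_i'=O(S\|\Delta\|)$ on $[0,1]$. The first sum is therefore $O(S^2\|\Delta\|^2)$.

For the second sum, the two masks agree on $N_k$ and $W_l^*$ is block diagonal. Hence
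$F_i'(0)-F_i^{*\prime}(0)=\sum_{m\ne k}b_m\ip{g_m}{a_i'(0)}\te_m$.
Since $a_i(1)\ge0$ and $\ip{g_m}{a_i(0)}=0$, we have $\ip{g_m}{a_i'(0)}\ge-C\|\Delta\|^2$. As $\ip{r_i^*}{\te_m}<0$, the second sum is at most $CS\|\Delta\|^2$.

The third sum involves only terms of degree at least two in $\Delta$. All are $O(S\|\Delta\|^2)$, except the quadratic term in $\Delta W_1$ and $\Delta W_L$. We have $W_l^*=I+O(S^2)$ and $r_i^*=r_i^0+O(S^2)$. So, up to $O(S\|\Delta\|^2)$, the sum equals
\[
\sum_j\ 2\sum_i\xi_{ij}\ip{r_i^0}{\Delta v_j}\ip{\Delta w_j}{x_i},
\]
where $\xi_{ij}$ is the product of the masks of neuron $j$. For $j\in N_k$, the $j$-th term is $2\nu\ip{\te_k}{\Delta v_j}\ip{\bar x_k}{\Delta w_j}$. For $j$ in no $N_k$, we have $(\Delta w_j,\Delta v_j)=(w_j,v_j)$, and the term is at most $2\nu\sum_k\sigma(\ip{\te_k}{v_j})\cA_k(w_j)$. By Lemma~\ref{lem:obtuse}, both are at most $\nu(\|\Delta w_j\|^2+\|\Delta v_j\|^2)$.
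\end{proof}

\myparagraph{Completing the proof} The reference solution also satisfies \eqref{eq:escape}, and at fixed times the middle layers of $\Delta$ are $\epsilon A_l+O(\epsilon^2)$. So $\limsup_{\epsilon\to0}\|\Delta(T_0)\|/S(T_0)$ is as small as we wish for a large fixed $T_0$. By Lemma~\ref{lem:stab}, the ratio $\|\Delta\|/S$ grows on $[T_0,t_\epsilon+T]$ by a factor of at most $\exp(C\int S\,dt)$. This factor is bounded independently of $T_0$ and $\epsilon$. Hence $\theta(t_\epsilon+T)\in\cB$ for all late members of the subsequence. The original sequence was arbitrary, which proves the proposition.\qed

\section{Convergence Analysis for Plain Networks}\label{app:plain}
\subsection{Proof of Proposition~\ref{prop:bound}}
Constants here depend only on $L$ and $\varphi$. Let $H=\sqrt{h/D}\ge1$, and define
\[
P_l(t)=P_l(0)+\int_0^t\|\dot W_l\|,\qquad P_1(0)=12H,\qquad P_l(0)=12\ \ (l\ge2),\qquad\Pi=\prod_lP_l .
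\]
With probability tending to one, $\|W_l(0)\|_{\rm op}\le P_l(0)/4$ for all $l$, and $Q(0)\ge-\cL(0)\ge-\sqrt H$. The second bound holds because the initial outputs are bounded in probability. By the law of large numbers, applied layer by layer, the Gram matrix of the vectors $\phi_{L-1}(x^k)/H$ converges in probability. Its limit has unit diagonal and an off-diagonal entry less than one. So, with probability tending to one, some unit vector $u$ satisfies $(-1)^k\ip u{\phi_{L-1}(x^k)}\ge2C^{-1}H$ for $k=1,2$.

\myparagraph{Initial phase} Suppose that $\varrho$ and the length of the trajectory are at most a small constant $\eta$. Then $(-1)^{k(i)}\ip u{\phi_{L-1}(x_i)}\ge C^{-1}H$ for all $i$, and so $\|\dot W_L\|\ge C^{-1}\Lambda H$. Since $\Lambda$ is bounded below on bounded sets, the length reaches $\eta$ in finite time. By \eqref{eq:Q}, $\dot Q\ge C^{-1}H\|\dot\theta\|$ until then. At that time $Q\ge C^{-1}\eta H-\sqrt H$ and $\Pi\le CH$. Thus $Q/\Pi\ge c_0$ for large $h$, where $c_0=c_0(L,\varphi)>0$. We require $\varrho<c_0/2$.

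\myparagraph{Later times} We claim that $Q/\Pi$ is nondecreasing while it exceeds $2\varrho$. In \eqref{eq:back}, replace each $x_\alpha$ by its class center. The result has rank at most two, and differs from $\dot W_l$ by at most $\sqrt2\Lambda\varrho\Pi/P_l$ in nuclear norm. Hence $\|\dot W_l\|_*\le2\|\dot W_l\|+4\Lambda\varrho\Pi/P_l$. By \eqref{eq:Q},
\[
\Lambda Q\le\|W_l-W_l(0)\|\,\|\dot W_l\|+\|W_l(0)\|_{\rm op}\|\dot W_l\|_*\le\Big(1-\frac{P_l(0)}{2P_l}\Big)P_l\|\dot W_l\|+\frac{P_l(0)}{2P_l}\Lambda Q .
\]
So $\Lambda Q\le P_l\|\dot W_l\|$, and therefore
\[
\dot Q/Q\ge\sum_l\|\dot W_l\|^2/(\Lambda Q)\ge\sum_l\|\dot W_l\|/P_l=\dot\Pi/\Pi .
\]
This proves the claim, so $Q\ge c_0\Pi$ forever. By Lemma~\ref{lem:margin}, $\cL\to0$ and $\|\theta\|\to\infty$. All $\|W_l\|^2$ have the same derivative, and $\|W_l\|\le\|W_l(0)\|+P_l$. Hence $\limsup\|\theta\|^L/\Pi\le L^{L/2}$, and $R_0=\sqrt L\,c_0^{-1/L}$ works.\qed

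\subsection{Proof of Proposition~\ref{prop:rigid}}
Take any sequence of datasets with $\varrho\to0$, and KKT points of norm at most $R_0$. The sizes $n,D,h$ may vary. It suffices to prove the conclusion for all late members of some subsequence.

\myparagraph{Neuron types} Let $\bar\delta_{l,k}$ be the sum of $\delta_{l,\alpha}$ over class $k$. Let $G_l$ be the Gram matrix of $\phi_l(x^1),\phi_l(x^2)$, with off-diagonal entry $\tau_l$. Let $B_l$ be the Gram matrix of $\bar\delta_{l,1},\bar\delta_{l,2}$. We have $\Lambda\le R_0^2$ and $\|\delta_{l,\alpha}\|\le C\lambda_\alpha$, and all layers are $C$-Lipschitz. The KKT equations give
\begin{equation}\label{eq:rank2}
W_l=\sum_k\bar\delta_{l,k}\phi_{l-1}(x^k)^\top+O(\varrho).
\end{equation}
Consider neuron $j$ in hidden layer $l$, with incoming row $w$ and outgoing column $o$ of common norm $\ell_j>0$. Its \emph{type} $(z,d)\in\R^2\times\R^2$ is defined by $z_k=\ip w{\phi_{l-1}(x^k)}/\ell_j$ and $d_k=[\bar\delta_{l,k}]_j/\ell_j$. Types are bounded, and the equations for this row and column read
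\begin{equation}\label{eq:neuron}
w/\ell_j=\sum_kd_k\phi_{l-1}(x^k)+O(\varrho),\qquad o/\ell_j=\sum_k\sigma(z_k)\bar\delta_{l+1,k}+O(\varrho).
\end{equation}
Let $\pi_l$ be the measure with mass $\ell_j^2$ at the type of neuron $j$. Pass to a subsequence along which all $G_l$, $B_l$ and $\pi_l$ converge, and use the same letters for the limits. Let $\cT_l$ be the set of all limit points of types in layer $l$, including those of vanishing mass. It contains the support of $\pi_l$. Then $G_l=\int\sigma(z)\sigma(z)^\top d\pi_l$ and $B_l=\int dd^\top d\pi_l$. By \eqref{eq:back} and \eqref{eq:neuron}, every type in $\cT_l$ satisfies
\begin{equation}\label{eq:type}
z=G_{l-1}d,\qquad\ip zd=1,\qquad d_k=[B_{l+1}\sigma(z)]_k\ \text{ if }z_k>0,\qquad d_k=0\ \text{ if }z_k<0 .
\end{equation}

The matrix $B_L$ is singular, since both $\bar\delta_{L,k}$ are parallel to $e_1-e_2$. Each $G_l$ with $1\le l<L$ is nonsingular. Indeed, the later layers define a positively homogeneous $C$-Lipschitz function that is at least $1-o(1)$ at $\phi_l(x^1)$ and at most $-1+o(1)$ at $\phi_l(x^2)$. So these nonnegative vectors can neither vanish nor become parallel.

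\myparagraph{Step 1: linearity} Suppose $G_{l-1}$ is nonsingular and $\tau_{l-1}\ge0$. This holds for $2\le l<L$, and also for $l=1$ if $\varphi<\frac\pi2$. We claim that $z\ge0$ on $\cT_l$. If $z_2<0$, then $d_2=0$ and $z_2=\tau_{l-1}d_1$, so $d_1<0$. But then $z_1<0$, which forces $d_1=0$, a contradiction. The case $z_1<0$ is symmetric. Consequently $d=G_{l-1}^{-1}\sigma(z)$ on $\cT_l$, and
\begin{equation}\label{eq:lin}
B_l=G_{l-1}^{-1}G_lG_{l-1}^{-1},\qquad\bar\delta_{l,k}=\sum_m[G_{l-1}^{-1}]_{km}\phi_l(x^m)+o(1).
\end{equation}

\myparagraph{Step 2: overlap cannot return to zero} For the same $l$, put $E=B_{l+1}-G_{l-1}^{-1}$. By \eqref{eq:type}, $[Ez]_k=0$ whenever $z_k>0$, so $z^\top Ez=0$ on $\cT_l$. If $\tau_l>0$, some type has $z>0$, and hence $Ez=0$. Since $G_l$ is nonsingular, another type $z'$ is independent of $z$. Together with $z'^\top Ez'=0$, this gives $E=0$.

As $B_L$ is singular, we conclude that $\tau_{L-1}=0$. For $l<L-1$, \eqref{eq:lin} gives
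\begin{equation}\label{eq:rec}
\tau_l>0\quad\Longrightarrow\quad G_{l+1}=G_lG_{l-1}^{-1}G_l .
\end{equation}
Suppose that $\tau_{m-1}\le0<\tau_m$ for some $m\ge2$. Let $M=G_{m-1}^{-1}G_m$. It is diagonalizable with positive eigenvalues, so by the Cayley--Hamilton theorem
\begin{equation}\label{eq:CH}
M^p=\beta_pM-\beta_p'I,\qquad\beta_p>0,\quad\beta_p'\ge0\qquad(p\ge1).
\end{equation}
By induction with \eqref{eq:rec}, $G_{m-1+p}=G_{m-1}M^p=\beta_pG_m-\beta'_pG_{m-1}$ has a positive off-diagonal entry at every later hidden layer. This contradicts $\tau_{L-1}=0$. Thus, once $\tau_l$ vanishes at a hidden layer, it vanishes at all later ones.

\myparagraph{Step 3: signs at the kinks} Suppose $\tau_m=0$ with $m\ge1$. We claim that for $m<l\le L$, uniformly over $\alpha$ in class $2$,
\begin{equation}\label{eq:sign}
\ip{\bar\delta_{l,1}}{\delta_{l,\alpha}}\le o(1)\lambda_\alpha .
\end{equation}
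For $l=L$ the left side is nonpositive. For $m<l<L$, \eqref{eq:rank2} and \eqref{eq:lin} give
\[
[G_{l-1}]_{11}\ip{\bar\delta_{l,1}}{\delta_{l,\alpha}}=\sum_k\ip{\phi_l(x^1)}{\Xi_l\phi_l(x^k)}\,\ip{\bar\delta_{l+1,k}}{\delta_{l+1,\alpha}}+o(1)\lambda_\alpha .
\]
The first factor is nonnegative and bounded, and for $k=2$ it tends to zero because $\tau_l=0$. Downward induction proves \eqref{eq:sign}.

Consider neurons of layer $m$ whose types tend to $(z,d)$ with $z_1>0\ge z_2$. By \eqref{eq:neuron}, $d_2$ is the limit of $z_1\sum_\alpha[\Xi_m]_{jj}\ip{\bar\delta_{m+1,1}}{\delta_{m+1,\alpha}}$, summed over class $2$. So $d_2\le0$. If $m<L-1$, then $B_{m+1}$ is diagonal by \eqref{eq:lin}, so these inner products sum to $o(1)$. By \eqref{eq:sign}, their absolute values also sum to $o(1)$. Hence
\begin{equation}\label{eq:kink}
\tau_m=0,\quad1\le m<L-1,\quad(z,d)\in\cT_m,\quad z_1>0\ge z_2\quad\Longrightarrow\quad d_2=0 .
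\end{equation}
The same holds with the classes exchanged.

\myparagraph{Step 4: the first layer for $\varphi>\frac\pi2$} Let $\chi=-\cos\varphi\in(0,1]$. We first show that if $[B_2]_{12}\le0$, then no type in $\cT_1$ has $z>0$. Such a type forces $\chi<1$ and $B_2z=G_0^{-1}z$. Since $[G_0^{-1}]_{12}>0$, both diagonal entries of $B_2$ then exceed $(1-\chi^2)^{-1}$. As $G_1$ is nonsingular, there is another type $(z',d')$ with $\sigma(z')$ independent of $z$. If $z'>0$, then $B_2=G_0^{-1}$, which has the wrong sign. Otherwise, say, $z'_1>0\ge z'_2$, and $[B_2]_{11}=d'_1/z'_1$. This ratio is $1$ if $z'_2<0$ and $(1-\chi^2)^{-1}$ if $z_2'=0$. Both are contradictions.

Suppose now that $\tau_1>0$. Then some type has $z>0$, so $[B_2]_{12}>0$. By \eqref{eq:lin}, $G_2=G_1B_2G_1$, and $B_2^{-1}$ is positive definite with a negative off-diagonal entry. The argument of Step 2 then applies with $m=1$ and with $B_2^{-1}$ in place of $G_0$, and gives a contradiction. So $\tau_1=0$. It follows that $B_2$ is diagonal and that no type in $\cT_1$ has $z>0$.

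Every type has a positive coordinate, since $\ip zd=1$. If $z_1>0$, then \eqref{eq:kink} gives $d_2=0$, so $z=(1,-\chi)$. Otherwise $z=(-\chi,1)$.

\myparagraph{Step 5: exact collapse for $\varphi>\frac\pi2$} Fix a late member of the sequence. By Step 4, each nonzero row $w_j$ is positive on one class $k$ and negative on the other. Its KKT equations are
\[
o_j=S_kw_j,\qquad w_j=S_k^\top o_j,\qquad S_k=\sum_{\alpha\text{ in class }k}\delta_{2,\alpha}x_\alpha^\top .
\]
The matrix $S_k$ is within $O(\varrho)$ of rank one, so its singular value $1$ is simple. All rows of class $k$ are therefore positive multiples of one unit vector $\hat w_k$. Both classes have such rows, so both have positive multipliers.

The features $\phi_1(x_i)$, $i\in I_k$, now lie on one ray. Samples with positive multipliers have margin exactly one, so their features coincide. Replace the center $x^k$ by one of these samples. For $l\ge2$, relations \eqref{eq:rank2}--\eqref{eq:type} then hold for this network with no error and no limit, and $\tau_1=0$. Steps 1 and 2 give $\tau_l=0$ for all hidden layers. By \eqref{eq:rank2} and \eqref{eq:lin}, the network has the form \eqref{eq:M}, with $\hat w_k$ in place of $u_k$ and with some positive coefficients. Since the neurons are balanced, the coefficient $s'_k$ of class $k$ is the same in every layer.

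In the equation for $w_j$, the coefficients $\ip{o_j}{\delta_{2,\alpha}}$ are now nonnegative. So $\hat w_k$ is a nonnegative combination of samples that minimize $\ip{\hat w_k}{x_i}$ over $I_k$. This is the SVM optimality condition, so $\hat w_k=u_k$. Margin one then gives $\kappa(s_k')^L\gamma_k=1$, that is, $s'_k=s_k$. The network lies in $\cM$.

\myparagraph{Step 6: the case $\varphi<\frac\pi2$} We return to the limiting quantities. Let $m\ge1$ be the first index with $\tau_m=0$. Some type in $\cT_m$ has $z_1>0=z_2$. Since $\tau_{m-1}>0$, it has $d_2=[G_{m-1}^{-1}]_{21}z_1<0$. By \eqref{eq:kink}, $m=L-1$. Now \eqref{eq:rec} gives $G_l=G_0M^l$ with $M=G_0^{-1}G_1$, and $G_{L-1}=\operatorname{diag}(n_1^2,n_2^2)$ for some $n_1,n_2>0$.

Let $\Lambda_k$ be the limiting total multiplier of class $k$, so that $[B_L]_{kk}=2\Lambda_k^2$. By \eqref{eq:rank2}, the limiting margin of $x^k$ is $2\Lambda_kn_k^2$. It is at least one, so $\Lambda_k>0$, and then it equals one. In layer $L-1$ there are types on both coordinate axes, so the matrix $E$ of Step 2 has zero diagonal. Hence
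\[
M_{kk}=[G_{L-2}^{-1}]_{kk}\,n_k^2=2\Lambda_k^2n_k^2=\frac1{2n_k^2},\qquad[M^{L-1}]_{kk}=[G_0^{-1}G_{L-1}]_{kk}=\frac{n_k^2}{\sin^2\varphi}.
\]
By \eqref{eq:CH}, the diagonal entries of $M$ and of $M^{L-1}$ are in the same order. This forces $n_1=n_2$. Since $M$ has positive eigenvalues, it is a multiple of $G_0^{-1/(L-1)}$, and $G_l$ is a multiple of $G_0^{1-l/(L-1)}$.

For two vectors of equal norm at an angle $\psi$, the eigenvalues of the Gram matrix on $(1,-1)$ and $(1,1)$ have ratio $\tan^2(\psi/2)$. So \eqref{eq:law} holds in the limit with $\eta=0$. It therefore holds with the given $\eta$ for all late members of the sequence.\qed

\end{document}
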